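# A Short Proof of the Sub-optimality Guarantee for the Robust LQG Regulator with Coprime Factors Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Zhang, Ukil, Neimand, Sabău and Hohil (2021). That theorem bounds the relative LQG cost of a robust controller for a possibly unstable plant whose coprime factors are uncertain. The proof consists of one identity and the triangle inequality, and it yields stability and performance together. The resulting bound has a smaller constant and holds at each frequency against every stabilizing controller. Separately, the sample complexity statements that accompany the original theorem are shown to fail as printed, and corrected versions are proved.

## 1. Introduction

A common way to learn a linear quadratic controller is to estimate a model, bound its error, and design a controller that tolerates the error. This was analyzed for state feedback by Dean et al. (2020), and for output feedback of stable plants by Zheng et al. (2020). Zhang et al. (2021), cited below as [Z], reach unstable plants by placing the error on the coprime factors. Their main result is the sub-optimality guarantee [Z, Theorem 4.1], which is reproved here at full strength.

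### 1.1 The Linear Quadratic Gaussian Problem

A discrete-time plant $y=G(u+w)+\nu$, with $m$ inputs and $p$ outputs, is controlled by $u=-Ky$. The signals $w$ and $\nu$ are independent standard white Gaussian noises. The steady-state value of $\mathbb E(|y_t|^2+|u_t|^2)$ is denoted by $\mathcal H(G,K)^2$. For the true plant $G^{\rm pt}$ and its optimal controller $K^{\rm opt}$, the quantity of interest is

$$\mathcal E(K)=\frac{\mathcal H(G^{\rm pt},K)^2-\mathcal H(G^{\rm pt},K^{\rm opt})^2}{\mathcal H(G^{\rm pt},K^{\rm opt})^2}.\tag{1}$$

### 1.2 The Main Technical Ingredient

The closed-loop map obeys two linear equations. One comes from the plant and is the same for every controller. The other comes from the controller and is the same for every plant. Substituting the first into the second bounds the closed-loop map by that of any competing controller, plus a fraction of itself. That fraction is then moved to the left-hand side.

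### 1.3 Contributions

The only earlier proof of the main theorem known to us is in [Z, Appendix F]. It rests on four preparatory steps:

1. robust stability, through the small gain theorem [Z, Theorem 3.4];
2. a block-by-block computation of the perturbed closed loop [Z, Proposition 3.5];
3. a Neumann series estimate [Z, proof of Proposition 3.7];
4. a second Bézout identity, built around the optimal controller [Z, (22)].

The proof given here needs none of them. **It is contained entirely in Appendix B**, and its only analytic input is the maximum principle.

The remaining results concern the consequences drawn from the theorem in [Z] and play no part in its proof. Those consequences cannot be reproved as printed. The error of the synthesized controller need not vanish with the uncertainty (Proposition 4.2), and the sample size in [Z, Theorem 5.3] does not ensure stability (Proposition 5.1).

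With a different estimator and burn-in condition, a threshold of the same form is valid (Theorem 5.2). If the synthesis objective is also changed, the announced rate $\mathcal O(\sqrt{\log T/T})$ holds and is improved (Corollary 5.3).

Section 2 fixes notation and Section 3 describes the synthesis. Section 4 states the sub-optimality guarantees, Section 5 treats identification, and Section 6 concludes. Related work and all proofs are in the appendices.

## 2. General Setup and Technical Preliminaries

Transfer function matrices (TFMs) are real-rational. A TFM is *stable* if it has no pole in $|z|\ge1$, including $z=\infty$. For stable $F$, the maximum principle gives $\|F(z)\|\le\|F\|_\infty$ throughout that region.

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Spectral and Frobenius norms of a matrix |
| $\Vert F\Vert_\infty$ | $\sup_\omega\Vert F(e^{j\omega})\Vert$ |
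| $\Vert F\Vert_2^2$ | $\frac1{2\pi}\int_{-\pi}^{\pi}\Vert F(e^{j\omega})\Vert_F^2\,d\omega$, with inner product $\langle\cdot,\cdot\rangle$ |
| $L$, $P$ | Left factors of the model and of the true plant |
| $V$ | Right factors of a controller |

### 2.1 Standard Unity Feedback

If $I+GK$ is invertible as a rational matrix, the map from $(\nu,w)$ to $(y,-u)$ is

$$\Pi(G,K)=\begin{bmatrix}I\\K\end{bmatrix}(I+GK)^{-1}\begin{bmatrix}I&G\end{bmatrix}.\tag{2}$$

Every other map in the loop is a block of $\Pi$, up to sign and addition of an identity. So $K$ *stabilizes* $G$ exactly when $\Pi$ is stable. In that case $\mathcal H(G,K)=\|\Pi(G,K)\|_2$, which is the cost used in [Z, (17), (18), (23)].

### 2.2 The Youla–Kučera Parameterization

Fix a doubly coprime factorization of the model $G^{\rm md}=\tilde M^{-1}\tilde N=NM^{-1}$. This consists of stable TFMs with

$$\begin{bmatrix}\tilde M&\tilde N\\-X&Y\end{bmatrix}\begin{bmatrix}\tilde Y&-N\\\tilde X&M\end{bmatrix}=I.$$

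For stable $Q$, put

$$L=\begin{bmatrix}\tilde M&\tilde N\end{bmatrix},\qquad V_Q=\begin{bmatrix}\tilde Y_Q\\\tilde X_Q\end{bmatrix}=\begin{bmatrix}\tilde Y-NQ\\\tilde X+MQ\end{bmatrix},\qquad\text{so that}\quad LV_Q=I.\tag{3}$$

Conversely, every stable $V$ with $LV=I$ equals $V_Q$ for $Q=[-X\ \ Y]V$.

The associated controller is $K_Q=\tilde X_Q\tilde Y_Q^{-1}$. As in [Z], $\tilde Y_Q$ is understood to be invertible whenever $K_Q$ is mentioned. This is automatic for a strictly proper model. Throughout, $\ell=\|L\|_\infty$.

## 3. Robust Controller Synthesis

The uncertainty model is that of [Z].

**Assumption 1.** The true plant is $G^{\rm pt}=(\tilde M^{\rm pt})^{-1}\tilde N^{\rm pt}$, where $P=[\tilde M^{\rm pt}\ \ \tilde N^{\rm pt}]=L+\Delta$ for a stable $\Delta$ with $\|\Delta\|_\infty<\gamma$.

Given $\alpha>0$, the controller of [Z] comes from a solution $Q_*$ of the program [Z, (21)]:

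$$\min_{\theta\in[0,1/\gamma),\ Q\text{ stable}}\ \frac{(1+\gamma\alpha)(\ell+\gamma)}{1-\gamma\theta}\,\|V_Q\|_2\qquad\text{s.t.}\quad\|V_Q\|_\infty\le\min\{\theta,\alpha\}.\tag{4}$$

Every feasible point satisfies $\gamma\|V_Q\|_\infty<1$. The main theorem uses nothing else about (4).

For vanishing error bounds we also consider the convex program that minimizes the nominal cost:

$$\min_{Q\text{ stable}}\ \|V_QL\|_2^2\qquad\text{s.t.}\quad\|V_Q\|_\infty\le\alpha.\tag{5}$$

## 4. Analysis of End-to-End Performance

### 4.1 Sub-optimality guarantee

The main theorem follows, with its proof in Appendix B.

**Theorem 4.1.** *Let Assumption 1 hold, and let $Q$ be stable with $v=\|V_Q\|_\infty<1/\gamma$. Then $K_Q$ stabilizes $G^{\rm pt}$. For every controller $K'$ that stabilizes $G^{\rm pt}$ and every $|z|\ge1$,*

$$\|\Pi(G^{\rm pt},K_Q)(z)\|_F\le\frac{v(\ell+\gamma)}{1-\gamma v}\,\|\Pi(G^{\rm pt},K')(z)\|_F.\tag{6}$$

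*In particular, with $g=v(1+\gamma v)(\ell+\gamma)$,*

$$\mathcal E(K_Q)\le\frac{v^2(\ell+\gamma)^2}{(1-\gamma v)^2}-1\le\frac{g^2}{(1-\gamma v)^2}-1.\tag{7}$$

For $Q=Q_*$, the outer inequality in (7) is exactly [Z, Theorem 4.1].

### 4.2 A guarantee that vanishes with the uncertainty

For fixed $Q$, both bounds in (7) tend to $(v\ell)^2-1$ as $\gamma\to0$, and this is generally positive. A sharper analysis of (4) cannot remove the defect.

**Proposition 4.2.** *There is an exact model, $\Delta=0$, for which the controller given by (4) with $\alpha=2$ has relative error tending to $1/6$ as $\gamma\to0$.*

Program (5) behaves better. Let $W$ be a stable right factor pair of $K^{\rm opt}$ with $PW=I$. Such a pair exists whenever $P$ has a stable right inverse $V_0$, since one can take $W=\Pi(G^{\rm pt},K^{\rm opt})V_0$.

**Theorem 4.3.** *Let Assumption 1 hold, and let $2\|W\|_\infty\le\alpha\le1/(2\gamma)$. Then (5) is feasible. If a feasible $Q$ has objective within $(\gamma\alpha)^2$ of the infimum, then $K_Q$ stabilizes $G^{\rm pt}$ and*

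$$\mathcal E(K_Q)\le724\,\alpha^6(\ell+\gamma)^4\,\gamma^2.$$

Both statements are proved in Appendix C.

## 5. Closed Loop Identification Scheme

Suppose that a known controller $Y_0^{-1}X_0$ stabilizes both the true plant and an initial model. The subscript $0$ marks the corresponding doubly coprime factorization. Following [Z], the true plant is written in dual Youla form,

$$P=\begin{bmatrix}\tilde M_0&\tilde N_0\end{bmatrix}+R\begin{bmatrix}-X_0&Y_0\end{bmatrix},\qquad R=\sum_{k\ge1}R_kz^{-k}\ \text{ stable}.\tag{8}$$

This $P$ has the stable right inverse $[\tilde Y_0^\top\ \ \tilde X_0^\top]^\top$. The data are pairs $(\xi_t,e_t)$, $1\le t\le2T$, with

$$e_t=\sum_{k=1}^{t-1}R_k\xi_{t-k}+n_t.\tag{9}$$

**Assumption 2.** The $\xi_t$ are i.i.d. $\mathcal N(0,I_m)$ and independent of $n$. A known $\sigma>0$ satisfies $\|R\|_\infty\le\sigma$. The stacked noise satisfies $\mathbb E\exp(a^\top n)\le\exp(\sigma^2|a|^2/2)$ for all real vectors $a$.

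For example, start the loop at rest, run the controller as $Y_0u+X_0y=\xi$, and record $e=\tilde M_0y-\tilde N_0u$. The plant equation gives (9) with $n=\tilde M^{\rm pt}\nu+\tilde N^{\rm pt}w$. Any $\sigma\ge\max\{\|R\|_\infty,\|P\|_\infty\}$ then works.

The noise model of [Z] is also covered, with $\sigma$ an absolute multiple of $\beta\mathcal R$. There $\beta\ge1$ bounds $\|R\|_\infty$, and $\mathcal R\ge1$ bounds the noise-to-signal ratio.

### 5.1 Identification Algorithm

The estimator in [Z] is that of Sarkar et al. (2019), whose error is controlled in the Hankel norm. The step [Z, Lemma 5.2] bounds the $\mathcal H_\infty$ norm by the Hankel norm, but the valid inequality runs the other way. Appendix D.1 shows that this affects the conclusion.

**Proposition 5.1.** *There is a scalar instance of [Z, Theorem 5.3], with failure probability $\delta=1/2$, in which the following event has probability at least $0.9$. The sample size condition of that theorem holds, yet the procedure returns no controller that stabilizes the true plant.*

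We use the classical correlation estimator instead. For $1\le d\le T$, set

$$\hat R=\sum_{k=1}^d\Big(\frac1T\sum_{t=1}^Te_{t+k}\xi_t^\top\Big)z^{-k}.\tag{10}$$

The model $L$ is given by (8) with $\hat R$ in place of $R$.

### 5.2 Sample Complexity

For $\delta\in(0,1)$, put $\Lambda=5(m+p)+\log(13d/\delta)$ and $\chi=\|[X_0\ \ Y_0]\|_\infty$.

**Theorem 5.2.** *Let Assumption 2 hold, together with the burn-in conditions*

$$T\ge12d\Lambda,\qquad\Big\|\sum_{k>d}R_kz^{-k}\Big\|_\infty\le\sigma\sqrt{d\Lambda/T}.\tag{11}$$

*If $\gamma^2T\ge225\,\chi^2\sigma^2d\Lambda$, then Assumption 1 holds with probability at least $1-\delta$. On that event, every feasible point of (4) gives a stabilizing controller that satisfies (7).*

Since $d\Lambda=\mathcal O(md+pd^2+d\log(T/\delta))$, this threshold has the form of the one in [Z, Theorem 5.3], up to an absolute constant.

**Corollary 5.3.** *Fix the plant, the initial factorization, $\sigma$, $\delta$ and $\alpha\ge2\|W\|_\infty$. Take $d=\lceil\log^2T\rceil$ and $\gamma=15\chi\sigma\sqrt{d\Lambda/T}$, and choose $Q$ as in Theorem 4.3. For every sufficiently large $T$, with probability at least $1-\delta$, the controller $K_Q$ stabilizes $G^{\rm pt}$ and*

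$$\mathcal E(K_Q)=\mathcal O\Big(\frac{\log^3T}{T}\Big)=o\Big(\sqrt{\frac{\log T}{T}}\Big).$$

*If no bound on $\|W\|_\infty$ is known, the choice $\alpha=\log T$ gives $\mathcal O(\log^9T/T)$.*

The proofs are in Appendix D.2.

## 6. Conclusion and Future Work

The sub-optimality guarantee under coprime factors uncertainty follows from substituting the plant's equation into the controller's. The same identity gives an error quadratic in $\gamma$ once the nominal cost is used as the objective. The constants and logarithms in the supplementary results have not been optimized. It would be of interest to compare them with the parametric lower bounds of Lee et al. (2026).

# Appendix

Appendix A credits earlier work, and Appendix B proves the main theorem. Appendices C and D prove the supplementary results.

## A. Related Works

*Robust Control.* The setting and the outer bound in (7) are due to [Z]. Their proof also exploits the fact that two controllers share one plant equation, which they express through the Bézout identity of $K^{\rm opt}$. That (2) is a projection, with range fixed by the controller and kernel by the plant, is classical (see Doyle et al., 1993).

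Absorbing a small term into the left-hand side is the idea behind the small gain theorem of Zames (1966). Robustness tests at individual complex frequencies appear in Schumacher (1992), and related $\mathcal H_\infty$ performance bounds appear in Lanzon and Papageorgiou (2009). Appendix B combines these ideas in a single estimate.

*Controller Design.* Mania et al. (2019) proved that certainty equivalent control has an excess cost quadratic in the error of the state-space parameters. Theorem 4.3 is an analogue for coprime factors. Its proof builds a feasible point from the optimal controller, as in Dean et al. (2020) and Zheng et al. (2020). It then uses the standard perturbation argument for strongly convex programs (Bonnans and Shapiro, 2000).

*Identification.* The reduction to the dual Youla parameter goes back to Hansen et al. (1989); see also Anderson (1998). Correlation estimators are classical, and Bakshi et al. (2023) give a recent finite-sample treatment. Finite-sample $\mathcal H_\infty$ bounds for truncated impulse responses appear in Tu et al. (2017). Appendix D.2 uses standard covering and Gaussian quadratic form techniques (Vershynin, 2018).

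## B. Suboptimality Guarantee Proof

**Proof of Theorem 4.1.** Write $G=G^{\rm pt}$, $K=K_Q$ and $V=V_Q$. We have $\tilde M^{\rm pt}(I+GK)\tilde Y_Q=PV=I+\Delta V$ and $\|\Delta V\|_\infty<1$. So $I+GK$ is invertible, and $\Pi=\Pi(G,K)$ is defined as a rational matrix. Let $\Pi'=\Pi(G,K')$ for a stabilizing $K'$, such as $K^{\rm opt}$.

Multiplying (2) on the left by $P=\tilde M^{\rm pt}[I\ \ G]$ gives $P\Pi=P=P\Pi'$. The first factor of $\Pi$ in (2) is $V\tilde Y_Q^{-1}$ and $LV=I$, so $VL\Pi=\Pi$. Since $L=P-\Delta$,

$$\boxed{\ \Pi=VP\,\Pi'-V\Delta\,\Pi.\ }\tag{12}$$

At every $z$ with $|z|\ge1$ that is not a pole of $\Pi$, the triangle inequality gives

$$\|\Pi(z)\|_F\le v(\ell+\gamma)\,\|\Pi'(z)\|_F+\gamma v\,\|\Pi(z)\|_F.$$

This rearranges to (6). The right side of (6) is bounded on $|z|\ge1$, so the rational matrix $\Pi$ has no pole there or at infinity. Thus $K$ stabilizes $G$, and (6) holds throughout.

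Finally take $K'=K^{\rm opt}$, square (6), and integrate over the unit circle to obtain (7). ∎

**Remark.** Since $P\Pi'=P$, identity (12) also gives $\|\Pi\|_2\le(\ell+\gamma)\|V\|_2/(1-\gamma v)$. So the objective of (4) bounds the worst-case value of $\mathcal H$ at every feasible point. This recovers [Z, Proposition 3.7 and Theorem 3.8] as well.

## C. Behavior for Small Uncertainty

**Proof of Proposition 4.2.** Let $U=1+\frac12z^{-1}$ and $L=P=U^{-1}[1\ \ z^{-1}]$. The stable solutions of $LV=1$ are $V=(U-z^{-1}x,\ x)^\top$ with $x$ stable. The closed-loop map is $VL$, and

$$\|V\|_2^2=\tfrac98+2\|x-\tfrac14\|_2^2,\qquad\|VL\|_2^2=2+4\|x/U\|_2^2.$$

So $x=0$ is optimal for the LQG cost, and $\mathcal E=2\|x/U\|_2^2$.

For $\gamma<1/2$, the point $x=1/4$, $\theta=2$ is feasible in (4). Any feasible point that is at least as good has $\|V\|_2^2\le\frac98(1-2\gamma)^{-2}$. Hence $x\to1/4$ in $\mathcal H_2$ as $\gamma\to0$, and $\mathcal E\to\frac18\|1/U\|_2^2=\frac16$. ∎

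**Proof of Theorem 4.3.** Put $\eta=\gamma\alpha\le1/2$ and $\kappa=\alpha(\ell+\gamma)$. Since $\|\Delta W\|_\infty\le1/4$, the TFM $V_2=W(I-\Delta W)^{-1}$ is stable with $\|V_2\|_\infty\le\alpha$. It satisfies $LV_2=I$ and represents $K^{\rm opt}$. Thus (5) is feasible and $\kappa\ge1$.

Let $V_1=V_Q$. For $i=1,2$, let $S_i=V_iL$, and let $\Pi_i$ be the true closed-loop map of the controller represented by $V_i$. Both $\Pi_i$ are stable by Theorem 4.1, and (12) reads

$$\Pi_i-S_i=V_i\Delta(I-\Pi_i).\tag{13}$$

It follows that $\|\Pi_i\|_\infty\le\kappa/(1-\eta)\le2\kappa$ and $\|I-\Pi_i\|_\infty\le3\kappa$. Both $\Pi_i$ and $\Pi_i-S_i$ have rank at most $p$, so

$$\|\Pi_i\|_2\le2\sqrt p\,\kappa,\qquad\|\Pi_i-S_i\|_2\le3\sqrt p\,\eta\kappa.$$

Put $D=\Pi_1-\Pi_2$ and $E=S_1-S_2$, and note that $V_1-V_2=EV_1$. Subtracting the two cases of (13) gives

$$D-E=EV_1\Delta(I-\Pi_2)-V_1\Delta D.$$

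Therefore $\|D-E\|_2\le3\eta\kappa\|E\|_2+\eta(\|E\|_2+\|D-E\|_2)$, and so $\|D-E\|_2\le8\eta\kappa\|E\|_2$.

The midpoint of $V_1$ and $V_2$ is feasible, so $\|(S_1+S_2)/2\|_2^2\ge\|S_1\|_2^2-\eta^2$. By the parallelogram law,

$$\langle S_1+S_2,E\rangle=\|S_1\|_2^2-\|S_2\|_2^2\le2\eta^2-\tfrac12\|E\|_2^2.$$

Combining these estimates gives

$$\begin{aligned}\|\Pi_1\|_2^2-\|\Pi_2\|_2^2&=\langle S_1+S_2,E\rangle+\langle\Pi_1-S_1+\Pi_2-S_2,E\rangle+\langle\Pi_1+\Pi_2,D-E\rangle\\&\le2\eta^2-\tfrac12\|E\|_2^2+38\sqrt p\,\eta\kappa^2\|E\|_2\\&\le724\,p\,\eta^2\kappa^4.\end{aligned}$$

By (2), $\Pi_2V_2=V_2$. So $\Pi_2$ fixes a $p$-dimensional subspace at each frequency, and $\|\Pi_2\|_2^2\ge p$. Dividing gives the claim. ∎

## D. Non-asymptotic System Identification

### D.1 Failure of the Hankel threshold

**Proof of Proposition 5.1.** Take $m=p=\mathcal R=1$, $\delta=\gamma=1/2$ and $\alpha=3/4$. Write $a_h=\sqrt{h(1+h+\log2T)/T}$. We use the following features of [Z, Theorem 5.3 and Algorithms 1–3].

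- Least squares Hankel estimates $\hat H_h$ are formed for $h$ in a finite set $\mathcal D(T)$, which contains $1$ for large $T$. They do not depend on $\beta$. The model $\hat R$ depends on $\beta$ only through the selected size $\hat d$.
- If $\|\hat H_1-\hat H_h\|\le16\beta(a_h+2a_1)$ for all $h\in\mathcal D(T)$, then $\hat d=\lceil\log2T\rceil$.
- The sample size condition is $T\ge\max\{T_s,T_*(\delta)\}$. Here $T_s$ is the last zero of $t\mapsto\gamma^2t-s(\hat d\log2t+\hat d+\hat d^2)$, where $s=144c^2\chi^2\beta^2$ and $c$ is an absolute constant.
- For large $T$, the condition $T\ge T_*(\delta)$ holds whenever $d_*(T,\delta)=1$. This means that the true Hankel operator lies within $16\beta a_1$ of its leading $1\times1$ block. The argument covers both readings of that block, true or estimated.

*Choice of $T$.* Let $\tilde M_0=\tilde N_0=1$, $X_0=0$ and $Y_0=\mu=16/\beta$. Then $s$ does not depend on $\beta$. Fix $T$ large enough for the statements above, and so that $T\ge T_s$ when $\hat d=\lceil\log2T\rceil$.

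*Choice of $\beta$.* Consider pure noise data, in which $e$ is standard white Gaussian noise independent of $\xi$. Their law does not involve $\beta$. So for a large fixed $\beta$, the following three conditions hold together with probability at least $0.95$:

1. $\hat d=\lceil\log2T\rceil$;
2. $|\hat H_1|\le8\beta a_1$;
3. either no stable $\hat R$ is returned, or $\|\mu\hat R\|_\infty\le1/20$.

Call this event $\Omega$.

*Choice of the plant.* With $h_J=\sum_{k\le J}1/k$, let

$$R=-\frac{\beta}{2h_J}\sum_{k=1}^J\frac{z^{-k}}k.$$

Then $\|R\|_\infty=\beta/2$ and $\mu R(1)=-8$. The Hilbert matrix $[1/(i+j-1)]_{i,j\ge1}$ has norm $\pi$, so the Hankel norm of $R$ is at most $\pi\beta/(2h_J)$. This tends to zero as $J\to\infty$, and so does each coefficient of $R$.

The model in [Z] also has process noise in the state of $R$. Rescale a realization $(A,B,C)$ to $(A,B/\epsilon,\epsilon C)$, with $\epsilon$ so small that this noise reaches the output with gain at most $1/J$. Then $\mathcal R=1$ is admissible for large $J$.

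The $2T$ outputs now equal the Gaussian measurement noise plus a term that is independent of that noise and tends to zero in probability. Hence the law of the data tends to the pure noise law in total variation. For large $J$, the event $\Omega$ therefore has probability at least $0.9$. On it we have $d_*(T,\delta)=1$, so the sample size condition holds.

*Instability on $\Omega$.* Without a stable $\hat R$, program (4) is not defined. Otherwise $L=[1\ \ 1+\mu\hat R]$ and $P=[1\ \ 1+\mu R]$. The program is feasible, for instance with $\tilde X_Q=1/2$.

Every feasible $V$ has $|\tilde Y_Q(1)|\le3/4$, so $LV=1$ forces $\tilde X_Q(1)\ge1/5$. Consequently

$$(PV)(1)\le\tfrac34-\tfrac75<0,\qquad(PV)(\infty)\ge1-\tfrac1{20}\cdot\tfrac34>0.$$

So $PV$ vanishes at some real $z>1$. Neither $V$ nor $P$ vanishes there. The closed-loop map $VP/(PV)$ thus has an unstable pole. ∎

### D.2 End to End Complexity Proof

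Two classical facts are used. The unit sphere of $\mathbb C^q$ has a $1/4$-net with at most $9^{2q}$ points. A trigonometric polynomial $f$ of degree at most $d$ satisfies Bernstein's inequality $\sup|f'|\le d\sup|f|$.

**Proof of Theorem 5.2.** By (9), the mean of $\hat R$ is $\sum_{k\le d}R_kz^{-k}$. Let $\Gamma$ be $\hat R$ minus its mean, and put $\varepsilon=\sigma\sqrt{12d\Lambda/T}\le\sigma$.

*One frequency and direction.* Fix $\omega$ and unit vectors $a\in\mathbb C^p$, $b\in\mathbb C^m$. Stack the data as $e=\mathcal T\xi+n$, where $\mathcal T$ is block Toeplitz with $\|\mathcal T\|\le\sigma$. Then

$$Z:=T\operatorname{Re}\big(a^*\hat R(e^{j\omega})b\big)=e^\top F\xi.$$

The only nonzero blocks of $F$ are $F_{t+k,t}=\operatorname{Re}(e^{-j\omega k}\bar ab^\top)$, for $1\le t\le T$ and $1\le k\le d$. Thus $\|F\|\le d$ and $\|F\|_F^2\le Td$.

Take $\lambda=\varepsilon/(6\sigma^2d)$, so that $\lambda\sigma d\le1/6$. Averaging over $n$ first gives $\mathbb E\exp(\lambda Z)\le\mathbb E\exp(\xi^\top B\xi)$, where

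$$B=\tfrac\lambda2(\mathcal T^\top F+F^\top\mathcal T)+\tfrac12\lambda^2\sigma^2F^\top F.$$

This symmetric matrix satisfies

$$\|B\|\le\tfrac14,\qquad\|B\|_F\le\tfrac{13}{12}\lambda\sigma\sqrt{Td},\qquad\operatorname{tr}B\le\lambda\,\mathbb EZ+\tfrac12\lambda^2\sigma^2Td.$$

Since $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$,

$$\log\mathbb E\exp(\xi^\top B\xi)=-\tfrac12\log\det(I-2B)\le\operatorname{tr}B+2\|B\|_F^2\le\lambda\,\mathbb EZ+3\lambda^2\sigma^2Td.$$

Markov's inequality now gives

$$\mathbb P\big(\operatorname{Re}(a^*\Gamma(e^{j\omega})b)>\varepsilon\big)\le\exp(-\lambda T\varepsilon+3\lambda^2\sigma^2Td)=\exp(-\Lambda).$$

*All frequencies and directions.* Let $a$ and $b$ range over $1/4$-nets, and let $\omega$ range over $13d$ equally spaced points. There are at most $13d\cdot81^{m+p}\le\delta\exp(\Lambda)$ such triples. With probability at least $1-\delta$, none of them gives a value above $\varepsilon$.

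Take a triple that attains $\|\Gamma\|_\infty$ and round it to the nets and the grid. By Bernstein's inequality, this loses at most $(\frac14+\frac14+\frac\pi{13})\|\Gamma\|_\infty\le\frac34\|\Gamma\|_\infty$. Hence $\|\Gamma\|_\infty\le4\varepsilon<14\sigma\sqrt{d\Lambda/T}$.

Finally, $\Delta=(R-\hat R)[-X_0\ \ Y_0]$. Adding the tail bound in (11) gives

$$\|\Delta\|_\infty<15\chi\sigma\sqrt{d\Lambda/T}\le\gamma,$$

and Theorem 4.1 applies. ∎

**Proof of Corollary 5.3.** The coefficients of the stable rational matrix $R$ decay geometrically. So (11) holds for $d=\lceil\log^2T\rceil$ and all large $T$. Also $\gamma^2=\mathcal O(\log^3T/T)$.

The TFMs $P$ and $W$ do not depend on the data. For either choice of $\alpha$, we therefore have $2\|W\|_\infty\le\alpha\le1/(2\gamma)$ once $T$ is large. On the event of Theorem 5.2, $\ell\le\|P\|_\infty+\gamma$. Theorem 4.3 then gives $\mathcal E(K_Q)=\mathcal O(\alpha^6\gamma^2)$, which yields both rates. ∎
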